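# SUPERLINEAR PATH-FOLLOWING BY SEMI-SMOOTH NEWTON STEPS FOR OPTIMAL CONTROL OF THE OBSTACLE PROBLEM WITH A SMOOTH FREE BOUNDARY

Claude

*Autonomous unpublished manuscript*

**Abstract.** Optimal control problems for the obstacle problem are commonly solved by applying a semi-smooth Newton method to a regularized optimality system while a penalty parameter $c$ tends to infinity. We bound the total number of linear systems that this process requires. The results are local and concern the Laplacian with a tracking functional and smooth data. They assume a smooth interior free boundary, a positive contact force and a second order condition, but no sign condition on the adjoint state. With the usual update, a bounded number of full Newton steps suffices whenever $c$ grows by a bounded factor. After a pointwise modification of the update one can take $c_{k+1}=c_k^\theta$ for any $\theta\in(1,3/2)$, with one linear system for each $c_k$. An update by local polynomial fitting allows any $\theta\in(1,2)$. The iterates then converge with R-order $\theta$ to the solution of the unregularized problem.

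**Mathematics Subject Classification.** 49M15, 49K20, 47J20, 35R35.

**Keywords and phrases.** Variational inequalities, optimal control, semi-smooth Newton method, path-following, free boundary.

## 1. Introduction, problem statement, regularization

The subject of this paper is the problem

$$
\begin{cases}
\min\ \frac12\|y-y_d\|_{L^2}^2+\frac\alpha2\|u-u_d\|_{L^2}^2\quad\text{over }(y,u)\in H_0^1(\Omega)\times L^2(\Omega),\\
-\Delta y+\lambda=u,\quad y\le\psi,\quad\lambda\ge0,\quad(\lambda,y-\psi)=0 .
\end{cases}\tag{P}
$$

Kunisch and Wachsmuth [8] regularize it by setting $\lambda=\max_c(\bar\lambda+c(y-\psi))$. Here $\max_c$ is the primitive of

$$\operatorname{sgn}_c(x)=\min\big(1,\max(0,cx+\tfrac12)\big)$$

that vanishes at $-\infty$. The regularized problem has the optimality system

$$
\begin{cases}
-\Delta y+\max_c(\bar\lambda+c(y-\psi))=u,\\
-\Delta p+c\operatorname{sgn}_c(\bar\lambda+c(y-\psi))\,p=y_d-y,\\
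\alpha(u-u_d)=p,
\end{cases}\tag{1.1}
$$

with $y,p\in H_0^1(\Omega)$. For fixed $c$, the semi-smooth Newton method for (1.1) converges locally superlinearly, provided that the regularized solution satisfies a second order condition and a measure condition [8, Theorem 4.1]. This result does not control the region of convergence as $c\to\infty$, and so it does not bound the work needed to solve (P). How to couple the two limits is the question with which [8] ends.

Path-following in function space was developed in [6, 7] for the obstacle problem and in [5, 9] for its optimal control. These papers study the regularized solutions and obtain efficient algorithms. Rates for the regularization error are proved in [16], and the sufficient optimality conditions of [8] are weakened in [1]. The Newton method of [2] treats problems in which a variational inequality arises as the optimality condition, and not as the state equation. Without regularization, the iteration counts of active set methods can grow under mesh refinement [14]. We know of no earlier bound on the total number of Newton steps for (P).

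The paper is organized as follows. Section 2 states the hypotheses. They concern only the solution of (P), and they are weaker than the sign conditions of [8] when the free boundary is smooth and the contact force is positive. Section 3 describes the result of one Newton step, uniformly in $c$. The difficulty is that the linearized adjoint equation contains a coefficient of size $c^{5/2}$ on a strip of width $c^{-3/2}$. This coefficient has no sign, and its effect does not vanish in the limit. We treat it by a boundary layer construction of the classical kind, see [11].

Section 4 shows that $O(\log(1/\mathrm{tol}))$ steps of the unmodified method reach a tolerance $\mathrm{tol}$. Section 5 contains the main result: with the same linear systems and a different update, $O(\log\log(1/\mathrm{tol}))$ steps suffice. The first of the two updates uses the layer profile as a change of variables, an idea known for diffuse interface models [4]. The second uses moving least squares [10] to compensate for a loss of derivatives. This is in the spirit of the Nash–Moser technique [13], which was applied to the obstacle problem in [15].

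**Standing assumptions**

(i) $\Omega\subset\mathbb R^n$, $n\in\{2,3\}$, is a bounded domain of class $C^\infty$.

(ii) $\psi,y_d,u_d\in C^\infty(\bar\Omega)$, and $\psi>0$ on $\partial\Omega$.

(iii) $\alpha>0$ and $\bar\lambda\ge0$ are constants.

In contrast to [8], where $\psi\in H_0^1(\Omega)$, condition (ii) keeps the contact set away from $\partial\Omega$. We put $f=u_d+\Delta\psi$ and write $\|\cdot\|_\infty$ for the norm of $L^\infty(\Omega)$.

## 2. Second order condition and the Newton system

### 2.1. The condition at the solution of (P)

Let $(y^*,u^*)$ be a local solution of (P) with multiplier $\lambda^*$. We set

$$w^*=\psi-y^*,\qquad\mathcal A=\{w^*=0\},\qquad\mathcal I=\Omega\setminus\mathcal A,\qquad p^*=\alpha(u^*-u_d).$$

**Assumption 1.** *The set $\mathcal A$ is the closure of a nonempty open set with $C^\infty$ boundary $\Gamma$, and $\lambda^*$ has a positive lower bound on $\mathcal A$.*

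The necessary conditions of [12], see also [8, Theorem 2.7] and [1, Theorem 2.8], then state that $p^*\in H_0^1(\Omega)$ and

$$p^*=0\ \text{ on }\mathcal A,\qquad-\Delta p^*=y_d-y^*\ \text{ in }\mathcal I .$$

Consequently $f=\lambda^*>0$ on $\mathcal A$, and $\Delta w^*=f+p^*/\alpha$ in $\mathcal I$. By elliptic regularity, $w^*$ and $p^*$ belong to $C^\infty(\bar{\mathcal I})$. Moreover, $\nabla w^*=0$ on $\Gamma$.

Let $d$ be the signed distance to $\Gamma$, positive in $\mathcal I$, and let $\partial_\nu=\nabla d\cdot\nabla$. For $h\in L^2(\Omega)$, let $R^*h\in H_0^1(\mathcal I)$ solve $-\Delta z=h$ in $\mathcal I$, and extend it by zero. On $\Gamma$ we define $a^*=\partial_\nu p^*/f$, with the derivative taken from $\mathcal I$.

**Assumption 2.** *For all $h\in L^2(\Omega)\setminus\{0\}$,*

$$Q(h):=\alpha\|h\|_{L^2}^2+\|R^*h\|_{L^2}^2+\int_\Gamma a^*(\partial_\nu R^*h)^2\,\mathrm dS>0 .$$

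Both assumptions are in force from now on. The last two terms of $Q$ are weakly continuous. Hence there is $\beta\in(0,\alpha/2]$ with

$$Q(h)\ge2\beta\|h\|_{L^2}^2 .\tag{2.1}$$

**Remark 2.1.**

(i) The sign condition $p^*\ge0$ near $\mathcal A$ from [8, Assumption 1] gives $a^*\ge0$. It therefore implies Assumption 2.

(ii) Local optimality enters only through the first order system above. Stationary points satisfying both assumptions exist for every smooth $\mathcal A\Subset\Omega$ and every smooth $a^*$. To see this, take a smooth $w^*>0$ in $\mathcal I$ that equals $d^2/2$ near $\Gamma$ and $\psi$ near $\partial\Omega$. Take a smooth $p^*$ that vanishes on $\partial\mathcal I$ and has $\partial_\nu p^*=a^*$. The two equations define $f$ and $y_d$ on $\mathcal I$, and we extend them smoothly with $f>0$ on $\mathcal A$. Assumption 2 holds if $\alpha$ is large.

### 2.2. The Newton system

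Throughout we use the variables

$$\varepsilon=c^{-1/2},\qquad t=d/\varepsilon,\qquad w=\psi-y-\bar\lambda\varepsilon^2 ,$$

and we eliminate $u=u_d+p/\alpha$. As in [8], the generalized derivative of $\operatorname{sgn}_c$ is $c$ on $[-\frac1{2c},\frac1{2c}]$ and zero elsewhere. The Newton step for (1.1) at a point $(\hat w,\hat p)$ determines the new iterate $(w,p)$ from

$$
\begin{aligned}
-\Delta w+Vw&=-f-p/\alpha+b,\\
-\Delta p+Vp&=y_d-\psi+\bar\lambda\varepsilon^2+w+M(w-\hat w),
\end{aligned}\tag{2.2}
$$

with $w=\psi-\bar\lambda\varepsilon^2$ and $p=0$ on $\partial\Omega$. The coefficients are

$$V=c\operatorname{sgn}_c(-c\hat w),\qquad M=c^3\hat p\,\mathbf 1_{\{|\hat w|\le\varepsilon^4/2\}},\qquad b=\max\nolimits_c(-c\hat w)+V\hat w .$$

We have $0\le b\le\varepsilon^2/8$, and $b=0$ where $|\hat w|>\varepsilon^4/2$. System (2.2) makes sense for all $\hat w,\hat p\in L^\infty(\Omega)$.

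## 3. Properties of a single Newton step

### 3.1. The layer profile

The function

$$W(t)=\begin{cases}e^{t-1}-1,&t\le1,\\ \frac12(t^2-1),&t\ge1,\end{cases}$$

solves the one-dimensional penalized equation $W''=1+\min(W,0)$. If the linearization point changes sign at $t=1+\eta$ instead of $t=1$, the relevant profile is

$$U(t,\eta)=W(t-\eta)+\eta W'(t-\eta)=\begin{cases}(1+\eta)e^{t-1-\eta}-1,&t\le1+\eta,\\ \frac12(t^2-1-\eta^2),&t\ge1+\eta .\end{cases}$$

Both $U$ and $U_t$ are locally Lipschitz continuous, and

$$U_{tt}=1+\mathbf 1_{\{t<1+\eta\}}U,\qquad U(1+\eta,\eta)=\eta,\qquad|U_\eta|+|U_{t\eta}|\le2|\eta| .\tag{3.1}$$

Choose $d_0>0$ such that $d$ is smooth on the tube $\{|d|\le d_0\}\subset\Omega$. Functions on $\Gamma$ are extended constantly along the normals to this tube, and by zero outside it. There are smooth functions $F,P$ on $\{d\le d_0\}$, vanishing for $d\le-d_0/2$, such that

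$$w^*=\tfrac12Fd^2,\quad p^*=Pd\quad\text{for }0\le d\le d_0,\qquad F=f,\quad P=a^*f\quad\text{on }\Gamma .$$

Let $v\in C^\infty(\bar\Omega)$ equal $F/2-f$ near $\Gamma$ and $-\bar\lambda$ on $\partial\Omega$.

We fix $\gamma\in(0,1)$ and $\Lambda\ge2$. Since $w^*/d^2$ has a positive lower bound on $\mathcal I$, there is $T\ge\max(\Lambda+4,2\|f\|_\infty)$, independent of $c$, with

$$w^*-\varepsilon^2\big(\|v\|_\infty+\Lambda^2\|f\|_\infty\big)\ge\varepsilon d\quad\text{on }\{t\ge T\}.\tag{3.2}$$

Constants may depend on the data, on $(y^*,u^*)$, on $\gamma$ and on $\Lambda$. They never depend on $c$ or on the linearization point.

**Definition 3.1.** Let $\varepsilon\le s\le r\le\Lambda$. A pair $(\hat w,\hat p)$ of bounded measurable functions is *$(r,s)$-admissible for $c$* if there is $\eta\in C^1(\Gamma)$ with

$$\eta\ge-\tfrac12,\qquad|\eta|\le r,\qquad\varepsilon|\nabla_\Gamma\eta|\le s,$$

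such that the following holds with $\tau=t-1-\eta$ and $\Sigma=\{|\tau|\le\varepsilon^{3/2}\}$.

(a) $\hat w<-\varepsilon^4/2$ where $\tau\le-\varepsilon^{3/2}$, and $\hat w>\varepsilon^4/2$ where $\tau\ge\varepsilon^{3/2}$.

(b) On $\Sigma$, the function $\hat w$ is of class $C^1$, $\partial_\nu\hat w>0$, and $|\hat p/\partial_\nu\hat w-a^*|\le s$.

**Theorem 3.2.** *There are $s_0,C>0$ such that (2.2) is uniquely solvable at every $(r,s)$-admissible pair with $s\le s_0$. Put*

$$\rho=\varepsilon+r^{2-\gamma}s^\gamma .$$

*Then the solution satisfies, with $U=U(t,\eta)$,*

$$|w-\varepsilon^2fU|\le C\varepsilon^2\rho,\quad|p-\varepsilon PU_t|\le C\varepsilon\rho\qquad\text{on }\{t\le T\},\tag{3.3}$$

$$w>\varepsilon d/2,\quad|p-p^*|\le C\varepsilon\rho\qquad\text{on }\{t\ge T\},\tag{3.4}$$

$$|\nabla w-\varepsilon fU_t\nabla d|\le C\varepsilon(\varepsilon+rs^\gamma)\qquad\text{on }\{|t|\le T-1\}.\tag{3.5}$$

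*Where in addition $\tau\le-1/4$, the bound in (3.5) can be replaced by $C\varepsilon\rho$. Finally,*

$$\|y-y^*\|_\infty\le C\varepsilon\rho,\qquad\|u-u^*\|_\infty\le C\varepsilon,\qquad\|u-u^*\|_{L^2}\le C\varepsilon(\varepsilon^{1/2}+\rho).\tag{3.6}$$

The essential point is that $\rho$ contains no term $r^2$. A displacement of the predicted active set is accounted for by $U$, and it enters the remainder only through a product with a power of $s$. Note that $rs\le\rho$.

### 3.2. Uniform estimates for the linearized equations

We prepare the proof with three lemmas, in which $(\hat w,\hat p)$ is admissible and $\varepsilon$ is small. Let $L=-\Delta+V$, and let $R:H^{-1}(\Omega)\to H_0^1(\Omega)$ be its inverse, which preserves positivity.

The function $V$ is Lipschitz continuous. It equals $c$ for $t\le1/4$ and vanishes for $t\ge T-1$. The chain rule gives

$$m:=-\partial_\nu V\ge0,\qquad M=\frac{\hat p}{\partial_\nu\hat w}\,m=(a^*+O(s))\,m .\tag{3.7}$$

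The function $\varepsilon^2m$ is supported in $\Sigma$ and has integral one along every normal. We fix a smooth cut-off function $\chi=\chi(t)$ that vanishes for $t\le T-1$ and equals one for $t\ge T-\frac12$.

For a bounded function $G$ we define

$$[G]=\sup_x\ \varepsilon^{-1}\int_{B_\varepsilon(x)}|G(x')|\,|x-x'|^{1-n}\,\mathrm dx'\le C\|G\|_\infty .$$

Suppose that a subset $E$ of the tube meets every normal in a set of length at most $\sigma\varepsilon$, where $\sigma\le1$. Then $|E\cap B_l|\le Cl^{n-1}\min(l,\sigma\varepsilon)$ for every ball of radius $l\le\varepsilon$. Summation over dyadic annuli gives

$$[\mathbf 1_E]\le C\sigma(1+|\log\sigma|).\tag{3.8}$$

In particular, with $H=\mathbf 1_{\{\tau<0\}}$,

$$[\varepsilon^2V-H]\le[\mathbf 1_\Sigma]\le C\varepsilon .\tag{3.9}$$

The symbol $\mathcal R(\sigma)$ denotes any distribution $G_0+\varepsilon\operatorname{div}G$ in which $G_0$ and $G$ are bounded, vanish for $t>T$, and satisfy $[G_0]+[G]\le C\sigma$. Multiplication by $1-\chi$ preserves this class. The symbol $O(\cdot)$ always refers to pointwise bounds.

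**Lemma 3.3.** *We have*

$$\|R\,\mathcal R(\sigma)\|_\infty\le C\varepsilon^2\sigma,\qquad0\le Rm\le C/\varepsilon .\tag{3.10}$$

*For $h\in L^\infty(\Omega)$,*

$$\|Rh-\chi R^*h\|_\infty\le C\big(\varepsilon^2\|h\|_\infty+\varepsilon\|\nabla R^*h\|_\infty\big),\qquad|Rh|\le C(\varepsilon+d^+)\|h\|_\infty .\tag{3.11}$$

*Proof.* Let $B\in C^{1,1}(\mathbb R)$ be constant for $t\le0$ and equal to $B_0-((T+1-t)^+)^2$ for $t\ge1/4$. By adding a constant we arrange that $B\ge2+\|B''\|_\infty$. Then

$$L(\varepsilon^2B(t))=-B''-\varepsilon B'\Delta d+\varepsilon^2VB\ge\mathbf 1_{\{t<T+1\}} .$$

The maximum principle yields

$$R\mathbf 1_{\{t<T+1\}}\le C\varepsilon^2 .\tag{3.12}$$

Let $K$ be the fundamental solution of $-\Delta$, multiplied by a smooth cut-off function that is supported in $B_1(0)$ and equals one near $0$. Put $K_\varepsilon=\varepsilon^{2-n}K(\cdot/\varepsilon)$. Then $-\Delta K_\varepsilon=\delta_0-k_\varepsilon$ with a smooth function $k_\varepsilon$. Both kernels are supported in $B_\varepsilon(0)$, and

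$$|K_\varepsilon|+\varepsilon|\nabla K_\varepsilon|+\varepsilon^2|k_\varepsilon|+\varepsilon^3|\nabla k_\varepsilon|\le C\varepsilon|x|^{1-n}.$$

For $g=\mathcal R(\sigma)$, the function $Z=K_\varepsilon*g\in H_0^1(\Omega)$ is therefore $O(\varepsilon^2\sigma)$. Moreover, $LZ-g=VZ-k_\varepsilon*g$ is $O(\sigma)$ and vanishes for $t>T+1$. Now (3.12) gives the first bound in (3.10).

For the second bound, let $X$ be a fixed smooth vector field that equals $\nabla d$ near $\Gamma$. Then $m=V\operatorname{div}X-\operatorname{div}(VX)=\mathcal R(\varepsilon^{-3})$.

Finally, let $z=R^*h$. Since $V\chi=0$,

$$h-L(\chi z)=(1-\chi)h+2\nabla\chi\cdot\nabla z+z\Delta\chi .$$

This function vanishes for $t>T$ and is bounded by $C(\|h\|_\infty+\|\nabla z\|_\infty/\varepsilon)$. Thus (3.12) gives the first part of (3.11). The second part follows from $\|\nabla z\|_\infty\le C\|h\|_{L^4}$. □

**Lemma 3.4.** (i) *Let $A$ be a fixed smooth function on $\{d\le d_0\}$ that vanishes for $d\le-d_0/2$. Let $\Phi(t,\eta)$ be one of the functions $U+1$, $U_t$ and $W'(t-\eta)$. Then*

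$$\varepsilon^2\Delta(A\Phi)=\varepsilon A\,\partial_\nu\Phi_t+\mathcal R\big(\varepsilon+s\sup|\Phi_\eta|\big)\quad\text{in }\{t<T\}.$$

(ii) *Let $g\in C^1(\Gamma)$, and let $Y[g]$ be harmonic in $\mathcal I$ with boundary values $g$ on $\Gamma$ and $0$ on $\partial\Omega$. Then on $\{1\le t\le T\}$,*

$$|Y[g]-g|+\varepsilon|\nabla Y[g]|\le C\|g\|_{C(\Gamma)}^{1-\gamma}\big(\varepsilon\|g\|_{C^1(\Gamma)}\big)^\gamma .$$

*Proof.* For (i), take the divergence of

$$\varepsilon^2\nabla(A\Phi)=\varepsilon A\Phi_t\nabla d+\varepsilon\big(\varepsilon\Phi\nabla A+A\Phi_\eta\,\varepsilon\nabla\eta\big),$$

and use that $\Phi$ and $\Phi_t$ are bounded for $t\le T$.

For (ii), the global Hölder estimate for harmonic functions gives $\|Y[g]\|_{C^\gamma(\bar{\mathcal I})}\le C\|g\|_{C^\gamma(\Gamma)}$. Together with the interior gradient estimate on balls of radius $\varepsilon/2$, it bounds the left-hand side by $C\varepsilon^\gamma\|g\|_{C^\gamma(\Gamma)}$. Interpolation between $C(\Gamma)$ and $C^1(\Gamma)$ completes the proof. □

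The next lemma is the only place where Assumption 2 is used.

**Lemma 3.5.** *Let $\mathcal K=R(1+M)R$. There are $s_0,C>0$ such that, for $s\le s_0$ and all $\alpha'\ge\alpha-\beta$,*

$$\|\pi\|_\infty\le C\|\alpha'\pi+\mathcal K\pi\|_\infty\quad\text{for all }\pi\in L^\infty(\Omega).$$

*Proof.* By (3.7) and Lemma 3.3, $\mathcal K$ is uniformly bounded on $L^\infty(\Omega)$. It thus suffices to consider bounded $\alpha'$. Take any sequence of admissible pairs with $s_j\to0$, so that also $\varepsilon_j\to0$.

*Step 1.* We show that $h_j\overset*\rightharpoonup h$ in $L^\infty(\Omega)$ implies

$$\|R_jh_j-R^*h\|_\infty\to0,\qquad\sup_{\Sigma_j}\big|\varepsilon_j^{-1}R_jh_j-(\partial_\nu R^*h)|_\Gamma\big|\to0 .\tag{3.13}$$

The operator $R^*$ is compact from $L^4(\Omega)$ to $C^1(\bar{\mathcal I})$, so the first claim follows from (3.11). The same estimate gives, for smooth $\tilde h$,

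$$\limsup_j\ \sup_{\Sigma_j}\varepsilon_j^{-1}|R_j(h_j-\tilde h)|\le C\|h-\tilde h\|_{L^4}.$$

It therefore suffices to prove the second claim when $h_j=h$ is smooth. We drop the index $j$, write $R^*h=Ad$ for $0\le d\le d_0$ with $A$ as in Lemma 3.4, and put

$$\tilde z=(1-\chi)\,\varepsilon AW'(t-\eta)+\chi\,\big(R^*h-\varepsilon Y[A\eta]\big).$$

The profile $\Phi=W'(t-\eta)$ has a continuous derivative $\Phi_t$ and satisfies $\Phi_{tt}=H\Phi$. By Lemma 3.4 (i) and (3.9), $L(\varepsilon A\Phi)=\mathcal R(s/\varepsilon)$ in $\{t<T\}$. On $\{T-1\le t\le T\}$ the two functions joined by $\chi$ differ by $\varepsilon(Y[A\eta]-A\eta)$. By Lemma 3.4 (ii), this difference is $O(\varepsilon s^\gamma)$ and its normal derivative is $O(s^\gamma)$.

Hence $L\tilde z-h=\mathcal R(s^\gamma/\varepsilon)$, and (3.10) gives $\|Rh-\tilde z\|_\infty\le C\varepsilon s^\gamma$. On $\Sigma$ we have $\tilde z/\varepsilon=A|_\Gamma+O(\varepsilon)$. This proves (3.13).

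*Step 2.* Suppose that $\|\pi_j\|_\infty=1$ and $\|\alpha_j\pi_j+\mathcal K_j\pi_j\|_\infty\to0$. We may assume that $\pi_j\overset*\rightharpoonup\pi$ and $\alpha_j\to\alpha'\ge\alpha-\beta$. By the symmetry of $R_j$, (3.7) and (3.13),

$$(\mathcal K_j\pi_j,\pi)=\int_\Omega(1+M_j)\,R_j\pi_j\,R_j\pi\,\mathrm dx\ \to\ \|R^*\pi\|_{L^2}^2+\int_\Gamma a^*(\partial_\nu R^*\pi)^2\,\mathrm dS .$$

Thus $Q(\pi)+(\alpha'-\alpha)\|\pi\|_{L^2}^2=0$, and (2.1) gives $\pi=0$. By (3.13), $R_j\pi_j$ tends to zero uniformly and is $o(\varepsilon_j)$ on $\Sigma_j$. Since $R_jm_j\le C/\varepsilon_j$, we obtain $\|\mathcal K_j\pi_j\|_\infty\to0$. This contradicts $\|\pi_j\|_\infty=1$. □

### 3.3. Proof of Theorem 3.2

Elimination of $w$ turns (2.2) into an equation for $p$ with the operator $\alpha+\mathcal K$. As $\mathcal K$ is compact on $L^\infty(\Omega)$, Lemma 3.5 gives unique solvability. The solution belongs to $W^{2,4}(\Omega)^2\subset C^1(\bar\Omega)^2$.

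*Step 1: an approximate solution.* Put $Y=Y[f\eta^2/2]$ and

$$w_{\rm in}=\varepsilon^2\big(F(U+1)-f\big),\qquad w_{\rm out}=w^*+\varepsilon^2(v-Y),\qquad\tilde w=(1-\chi)w_{\rm in}+\chi w_{\rm out}.$$

Let $\tilde p=\varepsilon PU_t$ for $t\le T$ and $\tilde p=p^*$ for $t\ge T-1$. The two definitions agree on the overlap, where $U_t=t$. The pair $(\tilde w,\tilde p)$ satisfies the boundary conditions of (2.2).

On $\{T-1\le t\le T\}$ we have $w_{\rm in}-w_{\rm out}=\varepsilon^2(Y-F\eta^2/2)$. The function $g=f\eta^2/2$ satisfies $\|g\|_{C(\Gamma)}\le Cr^2$ and $\varepsilon\|g\|_{C^1(\Gamma)}\le Crs$. Lemma 3.4 (ii) therefore gives, on this set,

$$|w_{\rm in}-w_{\rm out}|+\varepsilon|\partial_\nu(w_{\rm in}-w_{\rm out})|\le C\varepsilon^2\rho .\tag{3.14}$$

Since $|F-f|\le C\varepsilon|t|$ and $|U+1|\le Ce^t$, we also have

$$\tilde w=\varepsilon^2\big(fU+O(\rho)\big)\ \text{ on }\{t\le T\},\qquad\tilde w=\varepsilon^2\big(f\eta+O(\varepsilon)\big)\ \text{ on }\Sigma .\tag{3.15}$$

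*Step 2: the residual of the state equation.* By Lemma 3.4 (i), (3.1) and (3.9), we have in $\{t<T\}$

$$Lw_{\rm in}+f=-F(1+HU)+H\big(F(U+1)-f\big)+f+\mathcal R(\rho)=(1-H)(f-F)+\mathcal R(\rho).$$

There, $(1-H)(f-F)$, $\tilde p$ and $b$ are $O(\varepsilon)$. On the support of $\chi$ we have $Lw_{\rm out}+f+\tilde p/\alpha=-\varepsilon^2\Delta v$. The terms containing derivatives of $\chi$ are $O(\rho)$ by (3.14). Hence

$$e_1:=L\tilde w+f+\tilde p/\alpha-b=\mathcal R(\rho)+O(\varepsilon^2).$$

*Step 3: the residual of the adjoint equation.* By (3.1), $\varepsilon\partial_\nu U_{tt}=HU_t+\varepsilon\eta\,\partial_\nu H$ in the sense of distributions. Lemma 3.4 (i) with $\Phi=U_t$, together with (3.9), gives

$$L\tilde p=-P\eta\,\partial_\nu H+\mathcal R(\rho/\varepsilon)\quad\text{in }\{t<T\}.$$

Since $\partial_\nu\eta=0$, another application of (3.9) shows that

$$P\eta\,\partial_\nu(H-\varepsilon^2V)=\operatorname{div}\big(P\eta(H-\varepsilon^2V)\nabla d\big)-\eta(H-\varepsilon^2V)\operatorname{div}(P\nabla d)=\mathcal R(1).$$

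Therefore $L\tilde p=\varepsilon^2P\eta\,m+\mathcal R(\rho/\varepsilon)$ in $\{t<T\}$.

On the other hand, $|\hat w|\le\varepsilon^4/2$ where $M\neq0$. By (3.7), (3.15) and the identity $P=a^*f$ on $\Gamma$,

$$M(\tilde w-\hat w)=\varepsilon^2\big(P\eta+O(\varepsilon+rs)\big)m .$$

The two singular terms $\varepsilon^2P\eta\,m$ cancel. The remaining terms of the adjoint equation are bounded, and for $t>T-1$ the whole residual equals $w^*-\tilde w-\bar\lambda\varepsilon^2=O(\varepsilon^2)$. Thus

$$e_2:=L\tilde p-(y_d-\psi+\bar\lambda\varepsilon^2+\tilde w)-M(\tilde w-\hat w)=\mathcal R(\rho/\varepsilon)+O(\varepsilon^2\rho)\,m+O(\varepsilon^2).$$

*Step 4: the errors.* Lemma 3.3 yields

$$|Re_1|\le C\varepsilon^2(\rho+d^+),\qquad\|Re_2\|_\infty\le C\varepsilon\rho .$$

The errors $z=w-\tilde w$ and $\pi=p-\tilde p$ satisfy

$$z=-R\pi/\alpha-Re_1,\qquad\alpha\pi+\mathcal K\pi=-\alpha\big(R(1+M)Re_1+Re_2\big).$$

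Since $|Re_1|\le C\varepsilon^2\rho$ on $\Sigma$, the last expression is $O(\varepsilon\rho)$ by (3.10). Lemma 3.5 and (3.11) now give

$$\|\pi\|_\infty\le C\varepsilon\rho,\qquad|z|\le C\varepsilon\rho\,(\varepsilon+d^+).$$

Together with (3.15), this proves (3.3). Together with (3.2), it proves (3.4) after decreasing $s_0$. Estimate (3.6) follows because $\tilde w-w^*=O(\varepsilon^2)$ and $|\tilde p-p^*|\le C\varepsilon e^{-|t|}$.

*Step 5: the gradient.* Let $x_0\in\{|t|\le T-1\}$, and put $B=B_{\varepsilon/8}(x_0)$, $\eta_0=\eta(x_0)$ and

$$Z=w-\varepsilon^2f(x_0)U(t,\eta_0).$$

On $B$ we have $|\eta-\eta_0|\le Cs$. Hence $Z=O(\varepsilon^2\rho)$ by (3.1) and (3.3). The first equation of (2.2) gives

$$\Delta Z=f(x_0)\big(\varepsilon^2V-\mathbf 1_{\{t<1+\eta_0\}}\big)U(t,\eta_0)+O(\rho)\quad\text{in }B .$$

The first term on the right vanishes unless $|t-1-\eta_0|\le Cs$, and there it is $O(r)$. Splitting $Z$ into a Newtonian potential and a harmonic function, see [3, Chapters 2 and 4], and using (3.8), we obtain

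$$|\nabla Z(x_0)|\le\frac C\varepsilon\sup_B|Z|+C\int_B\frac{|\Delta Z|}{|x-x_0|^{n-1}}\,\mathrm dx\le C\varepsilon(\rho+rs^\gamma).$$

This proves (3.5). If $\tau(x_0)\le-1/4$ and $s_0$ is small, the first term of $\Delta Z$ vanishes on $B$, and the bound becomes $C\varepsilon\rho$. □

## 4. Semi-smooth Newton method: path-following with the usual update

In this section every step is linearized at the preceding iterate $(w,p)$, also after a change of $c$. For $\bar\lambda=0$ this is the ordinary warm start. For $\bar\lambda>0$ it shifts $y$ by the constant that retains the predicted active set $\{w<0\}$. Neighborhoods of pairs $(w,p)$ are taken in $C^1(\bar\Omega)\times C(\bar\Omega)$.

**Theorem 4.1.** *Let Assumptions 1 and 2 hold. For every large $c$, system (1.1) has a solution $(y_c,u_c,p_c)$ with the following properties.*

(i) *We have $\|y_c-y^*\|_\infty\le Cc^{-1}$ and $\|u_c-u^*\|_{L^2}\le Cc^{-3/4}$. The set $\{|w_c|=\varepsilon^4/2\}$ has measure zero. With $R$ and $M$ taken at $(w_c,p_c)$,*

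$$\alpha\|h\|_{L^2}^2+\int_\Omega(1+M)(Rh)^2\,\mathrm dx\ge\beta\|h\|_{L^2}^2\quad\text{for all }h\in L^2(\Omega).$$

(ii) *For every $\vartheta>1$ there are $N$, $\bar c$ and $C$ with the following property. Let $\bar c\le c_k\le c_{k+1}\le\vartheta c_k$ for all $k\ge0$. Start sufficiently close to $(w_{c_0},p_{c_0})$, and take $N$ full Newton steps for each of $c_1,c_2,\dots$. Then all steps are well defined, and the iterates computed with $c_k$ satisfy*

$$\|y-y^*\|_\infty+\|u-u^*\|_\infty\le Cc_k^{-1/2}.$$

*If $\vartheta$ is sufficiently close to one, then $N=1$ suffices.*

(iii) *Fix $N$ and $\vartheta$. Start at $(w_{c_0},p_{c_0})$ and take one step for each of $c_1,\dots,c_N$, where $c_0\le c_1\le\dots\le c_N\le\vartheta c_0$. As $c_0\to\infty$, the zero set of the $j$-th iterate $w$ is a graph $d=\xi_j+o(c_0^{-1/2})$ over $\Gamma$, where*

$$\xi_0=c_0^{-1/2},\qquad\xi_j=\xi_{j-1}-c_j^{-1/2}\log\big(c_j^{1/2}\xi_{j-1}\big)\ge(1-e^{-1})\,\xi_{j-1}.$$

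The last two assertions of (i) are the hypotheses (3.7) and (3.13) of [8]. With $c_k=\vartheta^kc_0$, part (ii) gives the bound $O(\log(1/\mathrm{tol}))$ on the number of steps. Part (iii) shows that, in the regime it covers, no choice of the $c_j$ reduces the error of the free boundary faster than geometrically. We do not claim this lower bound for unbounded ratios $c_N/c_0$.

For the proof, let $\omega\in[0,\Lambda-1]$. We denote by $\mathcal N_c(\omega,\sigma)$ the set of pairs $(w,p)\in C^1(\bar\Omega)\times C(\bar\Omega)$ with

$$
\begin{aligned}
|w-\varepsilon^2fU(t,\omega)|&\le\sigma\varepsilon^2&&\text{on }\{t\le T\},\\
|\nabla w-\varepsilon fU_t(t,\omega)\nabla d|+|p-\varepsilon PU_t(t,\omega)|&\le\sigma\varepsilon&&\text{on }\{|t|\le T-1\},\\
w&\ge\varepsilon d/2&&\text{on }\{t\ge T\}.
\end{aligned}
$$

By (3.1),

$$\mathcal N_c(\omega,\sigma)\subset\mathcal N_c(0,\sigma+C\omega^2).\tag{4.1}$$

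The function $U(\cdot,\omega)$ is strictly increasing. Its zero is $t_0(\omega)=1+\omega-\log(1+\omega)\in[1,\Lambda]$.

**Lemma 4.2.** *There are $\sigma_0>0$ and $C_1\ge1$ such that the following holds for $(w,p)\in\mathcal N_c(\omega,\sigma)$ with $\varepsilon\le\sigma\le\sigma_0$. The zero set of $w$ is a graph $t=t_0(\omega)+O(\sigma)$. Suppose that $c'\ge c$ and*

$$\omega':=(c'/c)^{1/2}\,t_0(\omega)-1\le\Lambda-1 .$$

*Then $(w,p)$ is $(\omega'+C\sigma,C\sigma)$-admissible for $c'$, and the Newton step with parameter $c'$ leads to*

$$\mathcal N_{c'}\big(\omega',\,C_1(\varepsilon+(\omega'+\sigma)\sigma^\gamma)\big).$$

*Proof.* Where $|t-t_0|\ge1/2$, the function $w$ has the sign of $t-t_0$, and $|w|\ge\varepsilon^2/C$. Where $|t-t_0|\le1/2$, we have $\partial_\nu w\ge\varepsilon/C$ and $p/\partial_\nu w=a^*+O(\sigma)$, and the tangential part of $\nabla w$ is at most $\sigma\varepsilon$.

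By the implicit function theorem, the zero set is a $C^1$ graph $d=\varepsilon(t_0+O(\sigma))$ with slope $O(\sigma)$. Write it as $d=\varepsilon'(1+\eta)$ with $\varepsilon'=(c')^{-1/2}$. Since $1\le\varepsilon/\varepsilon'\le\Lambda$, we get $\eta=\omega'+O(\sigma)$. Outside the interior of the corresponding strip $\Sigma$ we have $|w|\ge(\varepsilon')^{7/2}/C>(\varepsilon')^4/2$. This proves admissibility.

Now apply (3.3)–(3.5). By (3.1), replacing $\eta$ by $\omega'$ changes $U$ and $U_t$ by $O((\omega'+\sigma)\sigma)$. □

*Proof of Theorem 4.1.* (i) The pair $(\varepsilon(d-\varepsilon),\varepsilon a^*)$ is $(\varepsilon,\varepsilon)$-admissible. After enlarging $C_1$, its Newton image shows that the closed convex set $\mathcal N=\mathcal N_c(0,2C_1\varepsilon)$ is nonempty. By Lemma 4.2, the Newton map sends $\mathcal N$ into itself for large $c$.

For fixed $c$, the range of this map is bounded in $W^{2,4}(\Omega)^2$ and hence relatively compact. For every $(\hat w,\hat p)\in\mathcal N$, the set $\{|\hat w|=\varepsilon^4/2\}$ has measure zero by Definition 3.1. The coefficients of (2.2) therefore converge boundedly almost everywhere along convergent sequences in $\mathcal N$. Together with unique solvability, this shows that the map is continuous. Schauder's theorem gives a fixed point $(w_c,p_c)$, which solves (1.1).

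The fixed point is $(C\varepsilon,C\varepsilon)$-admissible, so (3.6) gives the error estimates. The operator $\mathcal K$ is compact and self-adjoint on $L^2(\Omega)$, and its eigenfunctions for nonzero eigenvalues are bounded. By Lemma 3.5 it has no eigenvalue in $(-\infty,\beta-\alpha]$. This proves (i).

The $(C\varepsilon,C\varepsilon)$-admissibility of $(w_c,p_c)$ does not depend on $\gamma$ or $\Lambda$. For every choice of these numbers, Theorem 3.2 thus shows that, for large $c$,

$$\text{a neighborhood of }(w_c,p_c)\text{ is contained in }\mathcal N_c(0,C\varepsilon).\tag{4.2}$$

(ii) Let $\Lambda=1+\sqrt\vartheta$, and choose $\sigma_1\le\sigma_0$ with $C_1\sigma_1^\gamma\le1/2$. For $\varepsilon\le\sigma\le\sigma_1$, a step with unchanged $c$ maps

$$\mathcal N_c(0,\sigma)\quad\text{into}\quad\mathcal N_c(0,C_1\varepsilon+\sigma/2).\tag{4.3}$$

Start in $\mathcal N_{c_k}(0,\sigma_2)$ and iterate with the parameter $c_{k+1}$. Lemma 4.2 produces the values

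$$\omega_1\le\sqrt\vartheta-1,\qquad\omega_{j+1}=\omega_j-\log(1+\omega_j).$$

They decrease to zero, uniformly with respect to $\omega_1$. Choose $N_1$ such that $C\omega_{N_1}^2\le\sigma_1/2$ in (4.1). Then choose $\sigma_2$ so small that, for $\varepsilon\le\sigma_2$, the radii produced by $N_1$ applications of the lemma stay below $\sigma_1/2$.

After $N_1$ steps the iterate lies in $\mathcal N_{c_{k+1}}(0,\sigma_1)$. If $4C_1\varepsilon\le\sigma_2$, then by (4.3) a fixed number of further steps brings it to $\mathcal N_{c_{k+1}}(0,\sigma_2)$. The claim follows by induction from (4.2) and (3.6).

For the last assertion of (ii), take $\Lambda=2$, a small $\sigma$, and $\vartheta\le(1+\sigma)^2$. By Lemma 4.2 and (4.1), one step maps $\mathcal N_{c_k}(0,\sigma)$ into

$$\mathcal N_{c_{k+1}}\big(0,\,C_1(\varepsilon+2\sigma^{1+\gamma})+C\sigma^2\big).$$

This set is contained in $\mathcal N_{c_{k+1}}(0,\sigma)$ if first $\sigma$ and then $\varepsilon$ are chosen small.

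(iii) Take $\Lambda=1+\sqrt\vartheta$ and apply Lemma 4.2 $N$ times, starting from (4.2). All radii tend to zero as $c_0\to\infty$. With $\xi_j=c_j^{-1/2}t_0(\omega_j)$ we have $1+\omega_j=c_j^{1/2}\xi_{j-1}\le\sqrt\vartheta$, which gives the recursion. The inequality follows from $\log x\le x/e$. □

## 5. Superlinear convergence of the coupled iteration

A Newton step locates the free boundary much more accurately than the zero set of $w$ suggests. To use this information, we carry a level set function $\varphi$ and a weight $a$ from step to step. With $f_\varepsilon=\max(f,\varepsilon)$, they define the linearization point

$$\hat w=\varepsilon^2f_\varepsilon W(\varphi/\varepsilon),\qquad\hat p=\varepsilon f_\varepsilon\,a\,W'(\varphi/\varepsilon).\tag{5.1}$$

**Algorithm.** Given $c_k$, $\varphi_k$ and $a_k$, solve the linear system (2.2) at the point (5.1). Denote the result by $(w_k,p_k)$, with state $y_k$ and control $u_k$. Set $c_{k+1}=c_k^\theta$, and compute $(\varphi_{k+1},a_{k+1})$ by one of the following rules, in which $\varepsilon=c_k^{-1/2}$.

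**(A) Pointwise update.** On $\{|\varphi_k|\le\varepsilon/2\}$ put $E=e^{\varphi_k/\varepsilon-1}$ and

$$\varphi_{k+1}=\varphi_k+\frac{w_k-\hat w}{\varepsilon f_\varepsilon E},\qquad a_{k+1}=\frac{p_k}{\varepsilon f_\varepsilon E}-a_k\,\frac{\varphi_{k+1}-\varphi_k}{\varepsilon}.$$

Elsewhere keep $\varphi_k$ and $a_k$. These formulas express the Newton increment in the variables $(\varphi,a)$ by means of the derivative of (5.1).

**(B) Fitted update.** Put

$$\delta=(2-\theta)/4,\qquad l=\varepsilon^\delta,\qquad D=\{\psi-y_k>l^3\},$$

and fix an integer $q\ge2/\delta$. For $g\in L^\infty(D)$, let $\mathcal Eg(x)=\Pi(x)$, where $\Pi$ minimizes

$$\int_{D\cap B_l(x)}\big(l^2-|x'-x|^2\big)^2\,|g(x')-\Pi(x')|^2\,\mathrm dx'$$

among the polynomials of degree at most $q$. At points within distance $l/8$ of $\Omega\cap\partial D$ put

$$\varphi_{k+1}=f^{-1/2}\,\mathcal E\sqrt{2(\psi-y_k)},\qquad a_{k+1}=f^{-1}\,\nabla\mathcal Ep_k\cdot\nabla\varphi_{k+1}.$$

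At all other points put $a_{k+1}=0$, with $\varphi_{k+1}=1$ in $D$ and $\varphi_{k+1}=-1$ outside $D$.

Neither rule uses the unknown solution or requires solving a further differential equation.

**Theorem 5.1.** *Let Assumptions 1 and 2 hold, and consider one of the following two situations.*

(i) *$1<\theta<3/2$, update* (A) *is used, and*

$$\varphi_0=\varepsilon W^{-1}\Big(\max\Big(\frac{w}{\varepsilon^2f_\varepsilon},W(-3)\Big)\Big),\qquad a_0=\frac{p}{\varepsilon f_\varepsilon W'(\varphi_0/\varepsilon)},\qquad\varepsilon=c_0^{-1/2},$$

*where $(w,p)$ is sufficiently close to $(w_{c_0},p_{c_0})$.*

(ii) *$1<\theta<2$, update* (B) *is used, and the iterate with index zero is any pair $(y_0,p_0)\in C(\bar\Omega)\times L^\infty(\Omega)$ with*

$$\|y_0-y^*\|_\infty+\|p_0-p^*\|_\infty\le1/c_0 .$$

*If $c_0$ is sufficiently large, then all steps are well defined. With $c_k=c_0^{\theta^k}$ and a constant $C$ independent of $k$ and $c_0$,*

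$$\|y_k-y^*\|_\infty\le Cc_k^{-1},\qquad\|u_k-u^*\|_{L^2}\le Cc_k^{-3/4}\qquad\text{for all }k\ge1 .$$

*In particular, $O(\log\log(1/\mathrm{tol}))$ linear systems suffice to approximate $(y^*,u^*)$ within $\mathrm{tol}$.*

The proof rests on one lemma for each update. Let $\varepsilon\le s\le r$. We call a bounded pair $(\varphi,a)$ *$(r,s)$-accurate for $c$* if $\varphi$ is of class $C^1$ on $\{|t|\le2\}$ and

$$
\begin{gathered}
|\varphi-d|\le r\varepsilon,\quad|\nabla\varphi-\nabla d|+|a-a^*|\le s\quad\text{on }\{|t|\le2\},\\
\operatorname{sign}(d)\,\varphi\ge\tfrac32\varepsilon\quad\text{on }\{|t|\ge2\}.
\end{gathered}
$$

For small $r$, the point (5.1) is then $(Cr,Cs)$-admissible. Indeed, $\{\varphi=\varepsilon\}$ is a graph $t=1+\eta$ with $|\eta|\le r$ and $\varepsilon|\nabla_\Gamma\eta|\le Cs$. On $\Sigma$ we have $\partial_\nu\hat w=\varepsilon f(1+O(s))$ and $\hat p=\varepsilon f(a^*+O(s))$. Where $|\tau|\ge\varepsilon^{3/2}$, the function $\hat w$ has the sign of $\tau$, and $|\hat w|\ge\varepsilon^{7/2}/C$.

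We write $\varepsilon_k=c_k^{-1/2}$, and $\rho_k$ for the number $\rho$ of Theorem 3.2 in step $k$.

**Lemma 5.2.** *Let $(\varphi_k,a_k)$ be $(r,s)$-accurate for $c_k$, with $r$ sufficiently small and $\rho_k\le2\varepsilon_k$. Then update* (A) *gives a pair that is $(C\varepsilon_k^{2-\theta},C\varepsilon_k)$-accurate for $c_{k+1}$.*

*Proof.* Write $\varepsilon=\varepsilon_k$, and note that $rs\le C\varepsilon$. The set on which the update acts contains $\{|t|\le1/4\}$. It is contained in $\{|t|\le1\}\cap\{\tau\le-1/4\}$, and $f_\varepsilon=f$ there.

Put $\zeta=(d-\varphi_k)/\varepsilon$, so that $E=e^{t-1-\zeta}$. We have $\zeta=\eta$ on $\{\tau=0\}$, and $\varepsilon|\nabla\zeta|\le s$. Hence $\zeta=\eta+O(s)$. By (3.1), we may replace $\eta$ by $\zeta$ in $U$ and $U_t$ at the cost of an error $O(rs)$. With $Z=1+w_k/(\varepsilon^2f)$, estimate (3.3) and the improved form of (3.5) give

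$$\frac ZE=1+\zeta+O(\varepsilon),\qquad\frac{\varepsilon\nabla Z}E=(1+\zeta)\nabla d+O(\varepsilon),\qquad\frac{p_k}{\varepsilon fE}=(1+\zeta)a^*+O(\varepsilon).$$

Since $\varphi_{k+1}=\varphi_k+\varepsilon(Z/E-1)$, it follows that

$$
\begin{aligned}
\varphi_{k+1}&=d+O(\varepsilon^2),\\
\nabla\varphi_{k+1}&=(1-Z/E)\nabla\varphi_k+\varepsilon\nabla Z/E=\nabla d+\zeta(\nabla d-\nabla\varphi_k)+O(\varepsilon),\\
a_{k+1}&=a^*+\zeta(a^*-a_k)+O(\varepsilon).
\end{aligned}
$$

The terms containing $\zeta$ are $O(rs)$, and hence $O(\varepsilon)$. At points that are not updated, $\varphi_{k+1}$ has the sign of $d$ and modulus larger than $\varepsilon/2$. Since $\varepsilon^2/\varepsilon_{k+1}$ and $\varepsilon_{k+1}/\varepsilon$ are small, the claim follows. □

**Lemma 5.3.** *Let $C_2$ be given. Suppose that $\|y_k-y^*\|_\infty\le C_2\varepsilon_k^2$, and that $|p_k-p^*|\le C_2\varepsilon_k^2$ on $\{d\ge T\varepsilon_k\}$. If $c_k$ is large, then update* (B) *is well defined and gives a pair that is $(C\varepsilon_{k+1}^{\delta/\theta},C\varepsilon_{k+1})$-accurate for $c_{k+1}$. The constant $C$ depends on $C_2$.*

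*Proof.* Write $\varepsilon=\varepsilon_k$. The function $w^*$ is comparable to $(d^+)^2$, and $\varepsilon^2/l^3$ is small. Therefore

$$\{d\ge Cl^{3/2}\}\subset D\subset\{d\ge l^{3/2}/C\}\subset\{d\ge T\varepsilon\}.$$

The fit is thus used on a set that contains $\{|d|\le l/16\}$ and is contained in $\{|d|\le l/4\}$. Elsewhere $\varphi_{k+1}=\operatorname{sign}d$.

Let $|d(x)|\le l/4$. Then $D\cap B_{5l/8}(x)$ contains a ball of radius $l/8$. In the variable $(x'-x)/l$, the Gram matrix of the least squares problem is therefore uniformly positive definite. The weight is of class $C^1$, and each differentiation with respect to $x$ costs a factor $C/l$. Hence $\mathcal Eg$ is of class $C^1$, and

$$|\mathcal Eg(x)|+l|\nabla\mathcal Eg(x)|\le C\|g\|_{L^\infty(D\cap B_l(x))}.$$

The operator $\mathcal E$ reproduces polynomials of degree at most $q$. By Taylor's formula, it reproduces a fixed smooth function and its gradient up to $O(l^q)$.

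On the part of $D$ near $\Gamma$ we have

$$\sqrt{2(\psi-y_k)}=\sqrt F\,d+O(\varepsilon^2l^{-3/2}),\qquad p_k=Pd+O(\varepsilon^2).$$

The functions $\sqrt F\,d$ and $Pd$ are smooth across $\Gamma$. Put $\varphi^\circ=\sqrt{F/f}\,d$ and $a^\circ=f^{-1}\nabla(Pd)\cdot\nabla\varphi^\circ$. Where the fit is used, we obtain

$$|\varphi_{k+1}-\varphi^\circ|+|\nabla(\varphi_{k+1}-\varphi^\circ)|+|a_{k+1}-a^\circ|\le C(\varepsilon^2l^{-5/2}+l^q)\le C\varepsilon^{2-3\delta}=C\varepsilon_{k+1}^{1+\delta/\theta}.$$

Finally, $\varphi^\circ=d+O(d^2)$, $\nabla\varphi^\circ=\nabla d+O(|d|)$ and $a^\circ=a^*+O(|d|)$. This gives the required bounds for $|d|\le2\varepsilon_{k+1}$ and the sign condition for $|d|\ge2\varepsilon_{k+1}$. □

*Proof of Theorem 5.1.* By (3.6), it suffices to show inductively that Theorem 3.2 applies in every step with $\rho_k\le2\varepsilon_k$.

(i) Since $3-\theta>\theta$, we can choose $\gamma<1$ with

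$$\kappa:=(2-\theta)(2-\gamma)+\gamma>\theta .$$

By (4.2) and $T\ge2\|f\|_\infty$, the pair $(\varphi_0,a_0)$ is $(C\varepsilon_0,C\varepsilon_0)$-accurate. Hence $\rho_0\le\varepsilon_0+C\varepsilon_0^2\le2\varepsilon_0$. If $\rho_k\le2\varepsilon_k$, then Lemma 5.2 shows that the next linearization point is admissible, with

$$\rho_{k+1}\le\varepsilon_{k+1}+C\varepsilon_k^\kappa .$$

The constant does not depend on $k$. For large $c_0$, the right-hand side is therefore at most $2\varepsilon_{k+1}$.

(ii) Put $\mu=\delta/\theta$ and $\gamma=1-\mu$. Let $C_2=\max(1,2C)$, with $C$ from Theorem 3.2. The hypothesis of Lemma 5.3 holds for $k=0$. If it holds for some $k$, then the next linearization point is admissible, and for large $c_0$,

$$\rho_{k+1}\le\varepsilon_{k+1}+C\varepsilon_{k+1}^{\mu(2-\gamma)+\gamma}=\varepsilon_{k+1}+C\varepsilon_{k+1}^{1+\mu^2}\le2\varepsilon_{k+1}.$$

By (3.4) and (3.6), the hypothesis then holds for $k+1$. □

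**Remark 5.4.** Lemma 5.3 uses only maximum norm bounds. Theorem 5.1 (ii) therefore remains true if each $(y_k,p_k)$ is replaced by a continuous approximation with error $O(1/c_k)$ in that norm. One only has to enlarge $C_2$.

Near a solution that satisfies Assumptions 1 and 2, the limit $c\to\infty$ and the Newton iteration can thus be merged into one superlinearly convergent method whose order is arbitrarily close to two. Singular free boundaries and biactive sets are not covered by this analysis.
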